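# Ultimately Solvable Ideals: Decidability Depends on the Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transition ideal describes a loop body by polynomial equations over $\mathbb Q$. Cyphert and Kincaid call it *ultimately solvable* if it becomes solvable on its invariant domain, which is defined from its powers. They summarize loops through best ultimately solvable abstractions. This paper asks whether ultimate solvability can be recognized. The product of transition ideals is not associative, and the answer depends on how powers are formed. If powers are nested to the left or to the right, ultimate solvability is undecidable in six variables, and best linear abstractions cannot be computed. If all intermediate states are eliminated at once, the class grows and becomes decidable, in fact TOWER-complete, although the invariant domain remains uncomputable. The same holds for a still larger class of loops, which become solvable after a start-up phase. For both decidable classes we compute best linear abstractions and exact Kleene closures. This gives a computable, monotone loop summarizer that is at least as precise as the uncomputable ones.

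## 1 Introduction

All polynomial invariants of a loop can be computed when its body is a solvable polynomial map [RK04, Kov08, KZ08], but not for general polynomial programs [HOPW23]. Cyphert and Kincaid [CK24] carry the complete methods over to general programs by abstraction. They represent a loop body by a transition ideal $T$, compute its best solvable abstraction, or *reflection*, and solve that. Because the abstraction is the best one, the analysis is monotone.

The largest class they use is that of *ultimately solvable* ideals. These need only be solvable after adding the invariant domain $\mathrm{dom}^*(T)=\sum_m\mathrm{dom}(T^m)$, which is meant to describe the states with arbitrarily long runs. This is a condition on infinitely many iterations of a nondeterministic loop, and it raises a question: *can one tell whether a loop is solvable in the long run?*

The construction in [CK24, §3.5, §4.2] obtains $\mathrm{dom}^*(T)$ as the limit of an ascending chain of ideals. The chain stabilizes, but we show that no algorithm can tell when. Moreover, $T^m$ is ambiguous, because the product is not associative. The two readings used in [CK24], $T^m\cdot T$ and $T\cdot T^m$, both make ultimate solvability undecidable.

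There is a third reading, the *exact* power, which is the most precise. It does not make the invariant domain computable. Our main result is that it nevertheless makes ultimate solvability decidable. For every ideal, one can either compute the invariant domain or find a finite obstruction to ultimate solvability. The obstruction carries enough information to continue the search for the best abstraction.

Our contributions are the following.

1. With left- or right-nested powers, ultimate solvability is undecidable in six variables. Neither the linear reflection nor the resulting summary is computable (Theorem 4.1).
2. With exact powers, ultimate solvability is decidable. So is membership in the larger class of *core-solvable* ideals, which we introduce.
   - The number of iterations that must be inspected is bounded in terms of the number of variables and the degree alone (Theorem 5.6).
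   - Both problems are TOWER-complete under elementary reductions (Theorem 5.7).
3. Both classes have computable reflections with respect to linear simulations, and computable exact Kleene closures (Theorems 6.1 and 6.2).
4. The resulting summarizer is sound, monotone, and complete for core-solvable loops. It is at least as precise as the linear-simulation summarizers of [CK24] under each of the three readings (Theorem 6.3).

The algorithms of [CK24] for *solvable* ideals are unaffected by (1), and we use them.

Section 2 presents the ideas on examples, and Section 3 gives background. Section 4 treats nested powers, and Section 5 exact powers. Section 6 constructs reflections and summaries. Section 7 discusses related work.

## 2 Overview

**Brackets.** The product $T_1\cdot T_2$ composes two relations and then takes the Zariski closure. Consider
$$G=\langle w,\ w'z-1\rangle .$$
A step requires $w=0$ and produces $w'\neq0$, so $G\cdot G=\langle1\rangle$. However, the states that $G$ produces are dense in the plane, so $\langle0\rangle\cdot G=\langle0\rangle$. Hence
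$$(\langle0\rangle\cdot G)\cdot G=\langle0\rangle,\qquad \langle0\rangle\cdot(G\cdot G)=\langle1\rangle .$$
Repeated closure can thus sustain a run that does not exist. Section 4 hides a counter machine in such a run.

**Plateaus.** Exact powers have no spurious runs, but their domains can still stall. For $\langle x',\ y'-x,\ yz'-1\rangle$, almost every state has a run of two steps, and no state has a run of three. The successive domains are $\langle0\rangle,\langle0\rangle,\langle1\rangle$.

**Cycles.** We therefore also approximate the long-run states from the inside. A *cycle* is a complex run whose first and last states satisfy the same polynomials over $\mathbb Q$. For example, $\langle xx'-1\rangle$ has the cycles $1\to1$ and $\pi\to1/\pi$. The second is dense in the line, and on the line $x'$ is not a polynomial in $x$. This certifies that the ideal is not ultimately solvable.

In general we compute finitely many cycles whose closure $C$ is met by *every* long complex run. If the loop is not given by a polynomial map on $C$, we have an obstruction. If it is, no run can leave $C$, and the long-run behavior becomes computable.

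**Start-up phases.** This argument does not need the first iterations to be solvable. Consider

```
while (*) { x = x*y;  y = 2;  z = 2*z; }
```

The invariant domain is zero, and the update of $x$ is not solvable. The ultimately solvable linear reflection keeps only $y$ and $z$. But every state with a predecessor has $y=2$, and on those states the loop is linear. The loop is core-solvable, and its summary in Section 6 contains $(z'-z)(2x'z-xyz')$.

## 3 Background

### 3.1 Ideals and Varieties

Ideals have rational coefficients and are given by generators. Algebras are commutative $\mathbb Q$-algebras. We write $V(I)$ for the complex zeros of $I$, and $\mathbf I(C)$ for the ideal of a set $C$. Closure and irreducibility refer to the Zariski topology over $\mathbb Q$. Every irreducible closed set is then the closure of a single complex point, called *generic*.

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. A bound is *elementary* if it is at most $\exp_k$ of its arguments for a fixed $k$. TOWER is the class of problems decidable in time $\exp_h(1)$, with $h$ elementary in the input size [Sch16].

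We use three standard facts.

- The zero set of an elimination ideal is the closure of the projection.
- A subset of $\mathbb C^k$ defined in degree at most $\delta$ has at most $\delta^k$ irreducible components [Hei83].
- Gröbner bases are computable in elementary time. Their degrees have an elementary bound in the number of variables and the input degree [Dub90].

### 3.2 Transition Ideals

We follow [CK24]. A *transition ideal* is an ideal $T\subseteq\mathbb Q[X,X']$. Throughout, $n=|X|$, and $\delta\ge2$ bounds the degrees of the given generators. The *domain* is $\mathrm{dom}(T)=T\cap\mathbb Q[X]$, and the product is
$$T_1\cdot T_2=\big(T_1(X,X'')+T_2(X'',X')\big)\cap\mathbb Q[X,X'].$$

An endomorphism $p$ of $\mathbb Q[X]$ induces a map $p_*$ on states, with $q(p_*s)=p(q)(s)$. It is *solvable* if $X$ has an ordered partition such that each $p(x)$ is a linear form in the block of $x$ plus a polynomial in earlier blocks. Such a $p$ does not increase a suitable weighted degree. Thus, for each $q$, the iterates $p^k(q)$ span a finite-dimensional space.

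We call $T$ *deterministic*, with *witness* $p$, if $x'-p(x)\in T$ for all $x\in X$. In that case $T=\mathrm{dom}(T)+\langle x'-p(x):x\in X\rangle$. The ideal is *solvable* if it has a solvable witness. In particular, $\langle1\rangle$ is solvable.

Both properties are decidable in elementary time, and a witness can be found. Indeed, for a set of variables $Z$, a polynomial lies in $\mathbb Q[Z]+T$ exactly when its normal form lies in $\mathbb Q[Z]$, for an order eliminating the other variables. Normal forms are linear, so each ordered partition can be tested by linear algebra.

A homomorphism $u:\mathbb Q[Y]\to\mathbb Q[X]$ extends to primed variables as $\bar u$. It is a *simulation* from $T$ to $U$ if $\bar u(U)\subseteq T$, and it is *linear* if it sends variables to linear forms.

A *reflection* of $T$ into a class consists of a member $U$ of the class and a linear simulation $u$ from $T$ to $U$, with the following property. Every linear simulation from $T$ to a member $W$ equals $u\circ w$ for a unique linear simulation $w$ from $U$ to $W$.

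**Theorem 3.1** ([CK24, §4.1]). *Given $T$, one can compute a reflection $\langle t,\bar t^{-1}[T]\rangle$ into the solvable ideals, in which $t$ sends the variables to linearly independent linear forms.*

### 3.3 Three Kinds of Powers

Let $T^0=\langle x'-x:x\in X\rangle$. The *left-nested* powers are defined by $T^{m+1}=T^m\cdot T$, and the *right-nested* powers by $T^{m+1}=T\cdot T^m$. Either choice defines $\mathrm{dom}^*(T)=\sum_m\mathrm{dom}(T^m)$ and $T^*=\bigcap_mT^m$. We call $T$ *left-* or *right-ultimately solvable* if the corresponding ideal $T+\mathrm{dom}^*(T)$ is solvable.

A *run* of $T$ over an algebra $S$ is a sequence of states $s_k\in S^X$, indexed by an interval of $\mathbb Z$, in which each pair $(s_k,s_{k+1})$ is a zero of $T$. Each interval has a *universal* run, over $\mathbb Q[\dots,X_k,\dots]/\sum_kT(X_k,X_{k+1})$. Every run on that interval is an image of it. Quantifying over all algebras, define
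$$T^{[m]}=\{q\in\mathbb Q[X,X']: q(s_0,s_m)=0\text{ for all runs on }[0,m]\},$$
$$D_{a,b}(T)=\{q\in\mathbb Q[X]: q(s_0)=0\text{ for all runs on }[-a,b]\}.$$
For finite indices, each is computed by one elimination. The ideals $D_{a,b}$ increase with $a$ and $b$. Since an ideal membership involves only finitely many generators,
$$D_{0,\infty}=\bigcup_bD_{0,b},\qquad D_{\infty,\infty}=\bigcup_aD_{a,a}.$$

**Definition 3.2.** The $T^{[m]}$ are the *exact powers* of $T$, and $T^{[*]}=\bigcap_mT^{[m]}$ is its *exact Kleene closure*. The ideal $D_{0,\infty}$ is the *exact invariant domain*, and $D_{\infty,\infty}$ is the *core*. We call $T$ *exactly ultimately solvable* if $T+D_{0,\infty}$ is solvable, and *core-solvable* if $T+D_{\infty,\infty}$ is solvable.

By induction, $T^m\subseteq T^{[m]}$ for either nesting. Therefore
$$\text{left- or right-ultimately solvable}\ \Rightarrow\ \text{exactly ultimately solvable}\ \Rightarrow\ \text{core-solvable}.$$
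For deterministic ideals, intermediate states are eliminated by substitution, and the three powers agree.

A simulation $u$ from $T$ to $U$ turns runs of $T$ into runs of $U$. So it maps $U^{[m]}$ into $T^{[m]}$ and $D_{a,b}(U)$ into $D_{a,b}(T)$. Applying $u$ to all three copies of the variables in a product shows that it also maps nested powers into nested powers.

## 4 Nested Powers

For either nesting, the *summary* of [CK24] is the ideal generated by $\bar u(U^*)$, where $\langle u,U\rangle$ is an ultimately solvable reflection of $T$.

**Theorem 4.1.** *Fix left or right nesting. For transition ideals in six variables, no algorithm*

1. *decides ultimate solvability,*
2. *computes an ultimately solvable reflection, or*
3. *computes the summary.*

*Proof.* Take a two-counter machine with instructions $1,\dots,r$ and halting location $0$. It starts at instruction $1$ with zero counters. Whether it halts is undecidable [Min67].

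We encode its steps in variables $(q,c_1,c_2,y)$, where $q$ is the location. Each branch of an instruction fixes $q$ and $q'$ and gives the new counters as functions of the old ones. An increment imposes $y'=0$. The zero branch of a test imposes $c_i=0$ and $y'=0$, and the nonzero branch imposes $c_iy'=1$. The union $R_M$ of these closed sets is the graph of a partial function. The orbit $\gamma_0,\gamma_1,\dots$ of $\gamma_0=(1,0,0,0)$ ends exactly when the machine halts.

Add the variables $w,z$ of the ideal $G$ from Section 2. Let $\alpha=(-1,0,\dots,0)$ and $\beta=(-2,0,\dots,0)$. Put $\Pi_m=\{\gamma_m\}\times\mathbb C^2$, with $\Pi_m=\emptyset$ if $\gamma_m$ does not exist. Let $T$ be the ideal of the closed relation consisting of:

- the transitions from $\alpha$ to every point of $\Pi_0$;
- the simultaneous steps of $R_M$ and $V(G)$;
- the transitions to $\beta$ from every state with $q\in\{0,\dots,r\}$.

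Let $L_m$ be the zero set of the left-nested power $T^m$. Then $L_{m+1}$ is the closure of $L_m$ followed by $V(T)$. We claim that for $m\ge2$,
$$L_m=(\{\alpha\}\times\Pi_{m-1})\ \cup\ (\text{a set of pairs ending in }\beta).$$
Two steps of the second kind cannot be consecutive, nothing leads to $\alpha$, and $\beta$ has no successor. The successors of a nonempty $\Pi_{m-1}$ are $\beta$ and the dense subset $w\ne0$ of $\Pi_m$. These facts give both the case $m=2$ and the induction step.

(1) If the machine halts, then $L_m=\emptyset$ for large $m$. So $\mathrm{dom}^*(T)=\langle1\rangle$, and $T$ is left-ultimately solvable. Otherwise every $L_m$ contains a pair starting at $\alpha$, so $\alpha\in V(\mathrm{dom}^*(T))$. Since $\alpha$ has many successors, $T+\mathrm{dom}^*(T)$ is not even deterministic.

(2) Let $\langle u,U\rangle$ be a reflection. If the machine halts, the identity factors through $u$, so $u$ is surjective. Conversely, suppose $u$ is surjective. It maps the deterministic ideal $U+\mathrm{dom}^*(U)$ into $T+\mathrm{dom}^*(T)$, which is then deterministic too. So the machine halts exactly when the linear map $u$ is surjective.

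(3) The summary is contained in $T^*$. It equals $T^*$ if the machine halts, because the identity then factors through $u$. Consider the fiber over $\alpha$ of its zero set. This fiber contains every $\Pi_m$, and it has dimension $2$ if the machine halts. Given the summary, compute that dimension. If it exceeds $2$, the machine does not halt. Otherwise there are only finitely many distinct $\gamma_m$, and we simulate the machine until it halts or repeats.

For right nesting, exchange $X$ and $X'$ in $T$. The right-nested powers of the new ideal have the converses of the $L_m$ as zero sets. If the machine does not halt, every $L_m$ contains a pair ending in $\beta$, and $\beta$ has many predecessors. So (1) and (2) hold with $\beta$ in place of $\alpha$. Part (3) holds with the fiber taken over $\alpha$ as a post-state. ∎

These ideals have no run of four steps, so they are all exactly ultimately solvable. With the last example of Section 2, this shows that both implications in Section 3.3 are strict.

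Exact powers do not make the invariant domain computable. The following observation is a variant of [PSW20, Theorem 3.7].

**Proposition 4.2.** *Neither $D_{0,\infty}(T)$ nor $D_{\infty,\infty}(T)$ is computable from $T$.*

*Proof.* Drop $w$ and $z$, and add to $R_M$ the three transitions $\beta\to\beta\to\alpha\to\gamma_0$. The point $\alpha$ is isolated among the states that have a successor. So, for $b\ge1$, it lies in $V(D_{a,b})$ exactly when it occurs at position $0$ of a complex run on $[-a,b]$. Hence it is a zero of either ideal exactly when the machine does not halt. ∎

## 5 Exact Powers

We first show that determinism on a set of states does not depend on the equations chosen for that set. This lets us draw conclusions about runs over all algebras from complex runs.

**Lemma 5.1.** *Let $I,J\subseteq\mathbb Q[X]$ be ideals with $V(J)\subseteq V(I)$. If $T+I$ is deterministic, so is $T+J$.*

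*Proof.* Consider the $\mathbb Q[X]$-module
$$M=\mathbb Q[X,X']\big/\big(\mathbb Q[X]+T+J\,\mathbb Q[X,X']\big).$$
Determinism of $T+I$ gives $\mathbb Q[X,X']=\mathbb Q[X]+T+I\,\mathbb Q[X,X']$, so $M=IM$. By the Nullstellensatz, $I^e\subseteq J$ for some $e$, where $I^e$ is the ordinary power of an ideal. Then $M=I^eM=0$, so each $x'$ lies in $\mathbb Q[X]$ modulo $T+J$. ∎

### 5.1 Cycles

A *cycle* is a complex run $s_0,\dots,s_m$ with $m\ge1$ in which $s_0$ and $s_m$ have the same closure. A *cyclic set* is the closure of the states of finitely many cycles. It may be empty.

**Lemma 5.2.** *Let $C$ be a cyclic set. Then $D_{\infty,\infty}\subseteq\mathbf I(C)$. If $T+\mathbf I(C)$ is deterministic with witness $p$, then $p_*(C)$ is a dense subset of $C$, and a complex run that enters $C$ stays in $C$.*

*Proof.* For each cycle, the isomorphism $\mathbb Q(s_0)\to\mathbb Q(s_m)$ sending $s_0$ to $s_m$ extends to an automorphism $\tau$ of $\mathbb C$. Setting $s_{k+jm}=\tau^j(s_k)$ extends the cycle to a run on $\mathbb Z$ inside $C$. The states of these runs are dense in $C$, and the core vanishes on each of them.

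Under the second hypothesis, a successor of $s\in C$ must be $p_*s$. So $p_*$ maps this dense set of states onto itself. The remaining claims follow by continuity. ∎

The next lemma adapts the argument by which Ovchinnikov, Pogudin and Scanlon find a skew-periodic solution of a difference system [OPS20]. We need cycles that catch every run.

**Lemma 5.3.** *One can compute a cyclic set $C$ and a number $\ell\le\exp_{O(n)}(\delta)$ such that every complex run with $\ell$ states meets $C$.*

*Proof.* Put $m_0=1$ and $m_{r+1}=m_r(m_r\delta^{nm_r}+1)$, and let $\ell=m_{n+1}$. Let $P_r$ be the closed set of complex runs with $m_r$ states. For an irreducible component $\Gamma$ of $P_r$, let $\Gamma_i$ be the closure of its projection to position $i$. As $\Gamma$ and $i$ vary, these irreducible sets form a family $\mathcal V_r$ of size at most $m_r\delta^{nm_r}$.

If $\Gamma_i=\Gamma_j$ with $i<j$, then positions $i$ to $j$ of a generic point of $\Gamma$ form a cycle. Its closure is $\Gamma_i\cup\dots\cup\Gamma_j$. Let $C$ be the union of all these closures for $r\le n+1$. It is computable by prime decomposition and elimination.

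We claim that for $r\le n+1$, every component $\Gamma$ of $P_r$ has a position $i$ with
$$\Gamma_i\subseteq C\quad\text{or}\quad\dim\Gamma_i\le n-r.$$
This is clear for $r=0$. Suppose it holds for $r$ and fails for a component $\Gamma$ of $P_{r+1}$.

Cut the positions into consecutive blocks of length $m_r$. The projection of $\Gamma$ to a block is irreducible, so it lies in a component $\Delta$ of $P_r$. Choose $\Delta_i$ by the induction hypothesis. The corresponding projection of $\Gamma$ is contained in $\Delta_i$. By assumption it is not contained in $C$ and has dimension at least $n-r$. Hence $\dim\Delta_i\le n-r$, and the two irreducible sets are equal.

So every block has a position at which the projection of $\Gamma$ belongs to $\mathcal V_r$. There are more than $|\mathcal V_r|$ blocks, so two of these projections coincide. They then lie in $C$, a contradiction.

For $r=n+1$ the dimension alternative is impossible. Every run with $\ell$ states lies in a component of $P_{n+1}$, and therefore meets $C$. ∎

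### 5.2 Computing the Core or an Obstruction

**Theorem 5.4.** *There is an algorithm that, given $T$, returns one of the following:*

- **(A)** *an ideal $H\supseteq D_{\infty,\infty}$ of $\mathbb Q[X]$ such that $T+H$ is not deterministic;*
- **(B)** *a number $N$ such that $D_{\infty,\infty}=D_{N,N}$ and $D_{0,\infty}=D_{0,2N}$.*

*In case (B), every zero of the core, over any algebra, has exactly one successor, and this successor is again a zero of the core.*

*Proof.* Compute $C$ and $\ell$ by Lemma 5.3. If $T+\mathbf I(C)$ is not deterministic, return $H=\mathbf I(C)$. This is correct by Lemma 5.2.

Otherwise every complex run on $[-\ell,0]$ enters $C$ and stays there. So $V(D_{\ell,0})\subseteq C$, and $T+D_{\ell,0}$ is deterministic by Lemma 5.1. Compute a witness $p$ by normal forms, and let $I=\mathrm{dom}(T+D_{\ell,0})$. Then
$$T+D_{\ell,0}=I+\langle x'-p(x):x\in X\rangle. \tag{1}$$
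Consequently, in a run over any algebra, a state $s_k$ that has at least $\ell$ earlier states and one later state is a zero of $I$, and $s_{k+1}=p_*s_k$.

Form the ascending chain
$$F_0=I,\qquad F_{k+1}=I+\langle p(F_k)\rangle,$$
up to the first $a$ with $F_{a+1}=F_a$. Note that $F_k=\sum_{j\le k}\langle p^j(I)\rangle$. Since $p(F_a)\subseteq F_a$, the chain
$$B_0=F_a,\qquad B_{k+1}=p^{-1}(B_k)$$
also ascends. Compute it up to the first $b$ with $B_{b+1}=B_b$. Put $K=B_b$ and return $N=\ell+a+b+1$. We have $I\subseteq K$ and $p^{-1}(K)=K$.

*We show that $K\subseteq D_{N,N}$.* In a run on $[-N,N]$, the consequence of (1) applies to $s_{-b},\dots,s_a$. So $s_{-b}$ is a zero of $F_a$. Hence $s_0=p_*^bs_{-b}$ is a zero of $K=(p^b)^{-1}(F_a)$.

*We show that $D_{\infty,\infty}\subseteq K$.* The map $p$ induces an injective endomorphism of $\mathbb Q[X]/K$. The direct limit along this endomorphism is an algebra containing $\mathbb Q[X]/K$, on which $p$ extends to an automorphism $\sigma$. Put $s_k(x)=\sigma^k(x+K)$ for $k\in\mathbb Z$. Each $s_k$ is a zero of $I$, and $s_{k+1}=p_*s_k$. By (1), this is a run on $\mathbb Z$. The polynomials vanishing at $s_0$ are exactly those of $K$.

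Thus $K=D_{N,N}=D_{\infty,\infty}$. The assertion about successors follows from (1) and $p(K)\subseteq K$.

Finally, in a run on $[0,2N]$ the state $s_N$ is a zero of $K$. So $s_0,\dots,s_N$ extends to an infinite run, which gives $D_{0,\infty}=D_{0,2N}$. ∎

This already decides both properties. In case (A), $T$ has neither. In case (B), we compute the two ideals and test solvability.

### 5.3 Complexity

We bound the two chains by the method of Novikov and Yakovenko [NY99], which follows the dimensions of successive colon ideals. Set $\dim\emptyset=-1$.

**Lemma 5.5.** *There is an elementary function $E$ with the following property. Let $J_0\subseteq J_1\subseteq\cdots$ be ideals of $\mathbb Q[X]$ such that $d_k=\dim V(J_k:J_{k+1})$ is non-increasing. If $d_k\ge0$ and $J_k$ is generated in degree at most $e$, then $d_{k+E(n,e)}<d_k$.*

*Proof.* For each associated prime $\mathfrak p$ of $J_k$, take the length of the largest finite-length submodule of $(\mathbb Q[X]/J_k)_{\mathfrak p}$. Let $\lambda$ be the sum of these lengths. It is at most the arithmetic degree of the ideal generated by the homogenized generators of $J_k$. That degree has a doubly exponential bound $E(n,e)$ [BM93, §3].

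Suppose that $d_j=d$ for $k\le j\le k+\lambda$. The module $M=J_{k+\lambda+1}/J_k$ is filtered by the $\lambda+1$ modules $J_{j+1}/J_j$, each with support of dimension $d$. So the lengths of $M_{\mathfrak p}$, for primes $\mathfrak p$ of dimension $d$, are finite and sum to at least $\lambda+1$. But $M$ is a submodule of $\mathbb Q[X]/J_k$, so they sum to at most $\lambda$. ∎

**Theorem 5.6.** *There is an absolute constant $c$ such that, for every core-solvable $T$, Theorem 5.4 returns a number $N\le\exp_{cn}(\delta)$.*

*Proof.* We are in case (B) and keep its notation. All ideals in the two chains lie between $D_{\ell,0}$ and $\mathbf I(C)$, so they have zero set $C$.

We first show that $p_*$ is injective on $C$. Let $g$ be a solvable witness for $T+K$. Every point of $C$ has a successor, so $p_*=g_*$ on $C$. By Lemma 5.2, $g$ induces an injective endomorphism of $\mathbb Q[X]/\mathbf I(C)$. This ring is a union of finite-dimensional $g$-invariant subspaces, so the endomorphism is also surjective. Hence $g_*$ is injective on $C$.

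For the first chain, let $Z_k=V(F_k:F_{k+1})\subseteq C$. If $qF_{k+1}\subseteq F_k$, then $p(q)F_{k+2}\subseteq F_{k+1}$. So $p_*(Z_{k+1})\subseteq Z_k$, and injectivity gives $\dim Z_{k+1}\le\dim Z_k$.

For the second chain, let $Z_k=V(B_k:B_{k+1})$. If $p(q)B_{k+1}\subseteq B_k$, then $qB_{k+2}\subseteq B_{k+1}$. So $Z_{k+1}$ lies in $V(p^{-1}(B_k:B_{k+1}))$, which is the closure of $p_*(Z_k)$. Again $\dim Z_{k+1}\le\dim Z_k$.

The degrees of $p$ and of the generators of $I$ are elementary in $n,\delta,\ell$. So $F_k$ is generated in degree elementary in $n,\delta,\ell,k$. The ideal $B_k=(p^k)^{-1}(F_a)$ is obtained by a single elimination, so it is generated in degree elementary in $n,\delta,\ell,a,k$.

A chain stops when $Z_k$ is empty, which takes at most $n+1$ drops in dimension. By Lemma 5.5, $a+b$ is therefore bounded by $O(n)$ applications of a fixed elementary function to $n+\delta+\ell$. Since $\ell\le\exp_{O(n)}(\delta)$, the theorem follows. ∎

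**Theorem 5.7.** *Exact ultimate solvability and core-solvability are TOWER-complete under elementary reductions. Hardness holds for ideals generated in degree at most three.*

*Proof.* *Membership.* Let $N=\exp_{cn}(\delta)$. An ideal containing a solvable ideal is solvable. So, by Theorem 5.6, $T$ is core-solvable exactly when $T+D_{N,N}$ is solvable. Likewise, it is exactly ultimately solvable exactly when $T+D_{0,2N}$ is solvable. Both tests take time elementary in $N$ and the input size.

*From programs to ideals.* A *program* is a finite directed graph whose edges carry polynomial equations of degree at most two in the old and new values of its variables. Executions are over $\mathbb C$ and may start at any location with any values. We can express quadratic assignments, nondeterministic assignments and equality tests. A test $u\ne v$ is expressed as $(u-v)y'=1$, with a scratch variable $y$.

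Given a program, add a variable $e$ for each edge. Let $T$ be generated by

- $\sum_ee-1$ and all $e(e-1)$;
- $eq$, for each equation $q=0$ on the edge $e$;
- $ef'$, whenever the edge $f$ does not start where $e$ ends.

Infinite complex runs of $T$ correspond to infinite executions. If there are none, then there are no cycles, and Lemma 5.3 gives $1\in D_{0,\ell}$. So $T$ has both properties.

If there is a periodic execution, its states are zeros of the core. Each has a second successor, obtained by setting all primed edge variables to $0$. So $T$ has neither property.

*Long loops.* Let $h_0=1$ and $h_{k+1}=2^{h_k+1}$. For a loop-free program $B$, let $\mathrm{For}_0(B)=B$. Define $\mathrm{For}_{k+1}(B)$ as follows, with four fresh variables at each level.

```
   ζ := *;  u := 1
L: B
   (z, w) := (ζ, u)
   For_k( (z, w) := (z², w²) )
   assume z = −1 and w² = 1
   u := u·ζ
   if u ≠ 1 goto L
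```

We claim that $\mathrm{For}_k(B)$ has no infinite execution. We also claim that an execution from entry to exit performs $B$ exactly $h_k$ times, and that one exists unless $B$ blocks.

Assume this for $k$. A pass starting at `L` satisfies the assumption exactly when $\zeta^{2^{h_k}}=-1$ and $u^{h_{k+1}}=1$. This says that $\zeta$ has order $h_{k+1}$ and that $u$ is a power of $\zeta$. From the entry, the loop therefore exits after exactly $h_{k+1}$ passes, and any $\zeta$ of that order succeeds. An infinite execution cannot remain in the inner loop, so it would make infinitely many passes from `L`. But then $u$ would reach $1$. This proves the claims.

*Reduction.* Given a two-counter machine and $k$ in unary, it is TOWER-hard to decide whether the machine halts within $h_k$ steps. This follows from [Sch16, §2.3.2], since two-counter machines simulate Turing machines with elementary overhead [Min67].

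Let $B$ perform one step of the machine, doing nothing once it has halted. Consider the program that forever repeats: initialize the machine, run $\mathrm{For}_k(B)$, and assume that the machine has halted.

If the machine halts within $h_k$ steps, one round succeeds. Every variable is written before it is read, so repeating the same choices gives a periodic execution. Otherwise no full round succeeds, and by the first claim there is no infinite execution. ∎

## 6 Reflections and Loop Summarization

### 6.1 Computing Reflections

The construction of [CK24, §4.2] alternates between adding the invariant domain and taking a solvable reflection. We keep this scheme. When the required ideal is unavailable, we use the obstruction from Theorem 5.4 in its place.

**Theorem 6.1.** *Every transition ideal has computable reflections, with respect to linear simulations, into the exactly ultimately solvable ideals and into the core-solvable ideals.*

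*Proof.* Let $J$ denote $D_{0,\infty}$ or $D_{\infty,\infty}$, according to the class. Start with $U=T$ and $u$ the identity, and repeat these steps.

1. Apply Theorem 5.4 to $U$. In case (A), take the returned ideal $H$. In case (B), compute $H=J(U)$.
2. Compute the simulation $t$ of the solvable reflection of $U+H$, by Theorem 3.1.
3. Replace $U$ by $\bar t^{-1}[U]$ and $u$ by $u\circ t$. If $t$ is invertible or no variables remain, return $\langle u,U\rangle$.

The number of variables drops in every round that does not return, so the algorithm terminates. Throughout, $u$ is an injective linear simulation from $T$ to $U$.

*The result is in the class.* An ideal in no variables is solvable. If instead the last $t$ is invertible, then $U+H$ in that round is linearly isomorphic to a solvable ideal, and is therefore deterministic. That round was thus in case (B), with $H=J(U)$. Since $J$ commutes with isomorphisms, the returned ideal becomes solvable on adding its own $J$.

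*The result is universal.* Let $v$ be a linear simulation from $T$ to a member $W$ of the class. We maintain that $v=u\circ w$ for a linear simulation $w$ from $U$ to $W$. Initially $w=v$. In each round,
$$w(J(W))\subseteq J(U)\subseteq H.$$
So $w$ is a simulation from $U+H$ to the solvable ideal $W+J(W)$. By Theorem 3.1, $w=t\circ w_1$ with $w_1$ linear. The inclusion $\bar w(W)\subseteq U$ says that $w_1$ is a simulation from $\bar t^{-1}[U]$ to $W$. This preserves the invariant. Uniqueness follows from the injectivity of $u$. ∎

### 6.2 Kleene Closure

**Theorem 6.2.** *The exact Kleene closure $T^{[*]}$ of a core-solvable ideal $T$ is computable.*

*Proof.* Compute $N$ and the core $K$ by Theorem 5.4, and a solvable witness $g$ for $T+K$. Let $s_0,\dots,s_N$ be the universal run whose last state is a zero of $K$. It is defined over a finitely presented algebra $S$, and it continues forever by $s_{N+k}=g_*^ks_N$. Put
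$$L=\{q\in\mathbb Q[X,X']:q(s_0,s_{N+k})=0\text{ for all }k\ge0\}.$$
Clearly $T^{[*]}\subseteq L$. In any run of at least $2N$ steps, the state at position $N$ is a zero of $K$. By uniqueness of successors, that run is an image of a prefix of ours. Hence
$$T^{[*]}=L\cap\bigcap_{m<2N}T^{[m]}.$$

We compute $L$ by the method of [CK24, §5.1]. Write $g^k(x)=\sum_\mu c_{x,\mu}(k)\,\mu$, where $\mu$ ranges over a fixed finite set of monomials. The sequences $c_{x,\mu}$ are entries of the powers of a rational matrix. The ideal $\mathfrak r\subseteq\mathbb Q[Y]$ of their algebraic relations is therefore computable ([KZ08], and [CK24, §5.1] for zero eigenvalues).

Expanding in a $\mathbb Q$-basis of $S$ shows that an element of $S[Y]$ vanishes at every $c(k)$ exactly when it lies in $\mathfrak rS[Y]$. So $L$ is the kernel of the homomorphism
$$\mathbb Q[X,X']\to S[Y]/\mathfrak rS[Y],\qquad x\mapsto s_0(x),\quad x'\mapsto\sum_\mu y_{x,\mu}\,\mu(s_N).$$
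This kernel is computed by elimination. ∎

### 6.3 A Monotone Summarizer

Let $\langle u,U\rangle$ be the core-solvable reflection of $T$, and let $\Sigma(T)$ be the ideal generated by $\bar u(U^{[*]})$.

**Theorem 6.3.** *The operator $\Sigma$ is computable and has the following properties.*

1. *(Soundness) $\Sigma(T)\subseteq T^{[*]}$.*
2. *(Optimality) $\bar v(W^{[*]})\subseteq\Sigma(T)$ for every linear simulation $v$ from $T$ to a core-solvable ideal $W$.*
3. *(Completeness) $\Sigma(T)=T^{[*]}$ if $T$ is core-solvable.*
4. *(Monotonicity) $T_1\supseteq T_2$ implies $\Sigma(T_1)\supseteq\Sigma(T_2)$.*
5. *$\Sigma(T)$ contains the summary given by a solvable or ultimately solvable linear reflection, with left-nested, right-nested or exact powers.*

*Proof.* Computability follows from Theorems 6.1 and 6.2. Simulations preserve exact powers, which gives (1). For (2), write $v=u\circ w$ and use $\bar w(W^{[*]})\subseteq U^{[*]}$.

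For (3), apply (2) to the identity. For (4), apply it to the reflection of $T_2$, whose simulation is also a simulation from $T_1$. For (5), each of these reflections $W$ is core-solvable, and $W^*\subseteq W^{[*]}$ for either nesting. ∎

As in [CK24, §6], one obtains a monotone operator on transition formulas by first extracting the implied equations with the algorithm of [KKZ23].

Core-solvability restricts only the pre-state to the core. Restricting the post-state as well gives a larger class, but computing closures for it would settle an open problem.

**Proposition 6.4.** *Let $K'$ denote the primed copy of the core $K$. If $T^{[*]}$ is computable whenever $T+K+K'$ is solvable, then the Skolem problem is decidable.*

*Proof.* The Skolem problem asks, for a rational matrix $A$ and vector $v$, whether some $A^mv$ has first coordinate zero. Let $T$ be the ideal of the following transitions on states $(q,x)$:
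$$(0,0)\to(1,v),\qquad(1,x)\to(1,Ax),\qquad(1,x)\to(2,0)\ \text{ if }x_1=0.$$
It contains $q(q-1)$, $(q'-1)(q'-2)$ and the entries of $q(q'-2)(x'-Ax)$. So $q-1\in K$, and $T+K+K'$ is solvable.

For $m\ge1$, the algebra of the universal run on $[0,m]$ splits as a product according to the initial and final values of $q$. The polynomial $(q'-q)(q-1)(q'-1)$ vanishes on every factor except the one for $(0,2)$, where it equals $-2$. That factor is the zero ring exactly when no complex run of $m$ steps leads from $q=0$ to $q=2$. The polynomial also lies in $T^{[0]}$. So it lies in $T^{[*]}$ exactly when the Skolem instance is negative. ∎

## 7 Related Work

**Abstractions of loops.** Transition ideals, ultimate solvability and solvable reflections are due to Cyphert and Kincaid [CK24], building on the linear reflections of Zhu and Kincaid [ZK21]. Theorem 4.1 shows that their ultimately solvable reflection is not computable with either nested product. Theorems 6.1 and 6.2 give algorithms for strictly larger classes. Amrollahi et al. [ABK+23] extract solvable loops from loops given by explicit polynomial updates, whereas our inputs are arbitrary polynomial relations. The last example of Section 2 uses what compilers call a wrap-around variable [Wol92].

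**Difference equations.** The closest work to Section 5 is that of Ovchinnikov, Pogudin and Scanlon [OPS20]. In our notation, their effective Nullstellensatz decides whether $D_{0,\infty}=\langle1\rangle$, with a tower bound. Our cycles are their skew-periodic solutions, and the idea of Lemma 5.3 is theirs. They also show that general consequences of a difference system have no bound independent of its coefficients. Pogudin, Scanlon and Wibmer [PSW20] prove that it is undecidable whether a polynomial vanishes on all solutions. Theorems 5.4 and 5.6 identify a decidable class, containing the inconsistent systems, on which the entire ideals $D_{0,\infty}$ and $D_{\infty,\infty}$ are computable with a coefficient-independent bound. These ideals need not be radical.

**Chains of ideals.** The chain $F_k$ is the standard way to compute invariant sets of polynomial maps [MS04, BMP24]. It can be stopped at its first repetition, which the domains of a general transition ideal cannot. Our bound on its length follows [NY99]. That method needs control of dimensions under the map, which here comes from solvability on the cyclic set.

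**Hardness.** Strongest polynomial invariants are uncomputable for polynomial programs [HOPW23] and Skolem-hard for single-path polynomial loops [MMK24]. Theorem 4.1 has a different cause: its loops stop within three steps, and the undecidability comes entirely from repeated Zariski closure. The hardness proof in Theorem 5.7 applies Stockmeyer's technique of building each counter from a smaller one [Sto74], with roots of unity as counter values.
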